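# A short proof of consistency of structured output learning with missing labels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Antoniuk, Franc and Hlaváč (2015) that, under their model of missing labels, consistency for an additive loss is equivalent to consistency for the associated partial loss. We prove the theorem by comparing two sums of nonnegative terms. If every label is revealed with conditional probability at least $\rho$, the partial excess risk lies between $\rho$ times the complete excess risk and the complete excess risk itself. Both constants are attained. The proof needs no compactness, convex analysis or calibration theory. We also determine exactly how far the bound on the annotation probabilities can be relaxed.

**Keywords:** missing labels, statistical consistency, excess risk, structured output learning

## 1. Introduction

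This paper concerns learning a structured predictor from examples in which only some local parts are labelled. When the target loss is a sum over the parts, one can drop the terms whose labels are missing and minimize the resulting partial loss. The main theorem of Antoniuk et al. (2015, Theorem 3) justifies this practice. Under their statistical model, a sequence of predictors approaches the Bayes risk of the partial loss exactly when it approaches the Bayes risk of the complete loss.

Our contribution is a short proof of this theorem, covering both implications under the original assumptions. The losses are defined in Section 2 and the model in Section 3. The proof in Section 4 rests on one observation: the two excess risks are expectations of the same nonnegative local regrets, summed with weights $1$ in one case and with weights in $[\rho,1]$ in the other. Section 5, which the proof does not need, replaces the bound $\rho$ by a necessary and sufficient condition. Section 6 concludes.

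The closest work, and the only earlier proof known to us, is that of Antoniuk et al. (2015). Their Lemma 4 decomposes both risks over the local parts and deduces that they have the same minimizers. That decomposition and the common minimizer are their ideas, and we derive both again below. The difference lies in the passage from exact to approximate minimizers. Their Lemmas 10–17 make it through compactness of a set of distributions, a subsequence argument, convex minorants following Zhang (2004), Jensen's inequality and concave inverses, with one construction for each implication. We replace all eight lemmas by a subtraction, which also gives explicit constants. Later work on missing labels (Franc and Yermakov, 2021; Franc et al., 2022) has a different aim, namely tractable convex losses for Markov networks.

The technique itself is standard. Writing an excess risk as the mean of a pointwise regret is basic to calibration theory (Zhang, 2004; Steinwart, 2007). Comparing two such means through a bounded weight is familiar from covariate shift with a bounded density ratio; Kpotufe and Martinet (2018, Definition 2 and Example 2) display both ingredients. What we add is that this comparison already gives the whole theorem.

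## 2. Setting

We follow the notation of Antoniuk et al. (2015). All functions of the input are assumed measurable.

### 2.1. Complete annotations

Let $\mathcal X$ be an input space, and let $\mathcal V$, $\mathcal Y$ and $\mathcal T$ be finite nonempty sets of local parts, labels and decisions. Single label losses $\ell_v\colon\mathcal Y\times\mathcal T\to[0,\infty)$ define the additive loss

$$
\ell(\boldsymbol y,\boldsymbol t)=\sum_{v\in\mathcal V}\ell_v(y_v,t_v),\qquad \boldsymbol y\in\mathcal Y^{\mathcal V},\ \boldsymbol t\in\mathcal T^{\mathcal V}. \tag{1}
$$

Under a distribution $p'(\boldsymbol x,\boldsymbol y)$, a decision function $\boldsymbol h\colon\mathcal X\to\mathcal T^{\mathcal V}$ has risk $R^\ell(\boldsymbol h;p')=\mathbb E\,\ell(\boldsymbol y,\boldsymbol h(\boldsymbol x))$. The Bayes risk $R^\ell_*(p')$ is the infimum of the risk over all decision functions. We denote the excess risk by

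$$
\mathcal E(\boldsymbol h)=R^\ell(\boldsymbol h;p')-R^\ell_*(p').
$$

### 2.2. Annotations with missing labels

The annotation $a_v$ of a part is either a label, identified with its singleton, or the whole set $\mathcal Y$, which means that the label is missing. Let $\mathcal A$ be the set of these annotations.

**Definition 1** *The partial loss associated with (1) is*

$$
\ell^p(\boldsymbol a,\boldsymbol t)=\sum_{v\colon|a_v|=1}\ell_v(a_v,t_v),\qquad \boldsymbol a\in\mathcal A^{\mathcal V},\ \boldsymbol t\in\mathcal T^{\mathcal V}. \tag{2}
$$

If $|\mathcal Y|=1$, the two losses coincide and there is nothing to prove, so we assume $|\mathcal Y|\ge2$. Under a distribution $p''(\boldsymbol x,\boldsymbol a)$, the partial risk is $R^{\ell^p}(\boldsymbol h;p'')=\mathbb E\,\ell^p(\boldsymbol a,\boldsymbol h(\boldsymbol x))$. Its infimum over all decision functions is $R^{\ell^p}_*(p'')$, and the partial excess risk is

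$$
\mathcal E^p(\boldsymbol h)=R^{\ell^p}(\boldsymbol h;p'')-R^{\ell^p}_*(p'').
$$

From now on, $p'$ and $p''$ are the marginals of one distribution $p(\boldsymbol x,\boldsymbol y,\boldsymbol a)$.

## 3. Statistical model of missing labels

A mask $\boldsymbol z\in\{0,1\}^{\mathcal V}$ turns a labelling $\boldsymbol y$ into the annotation $\boldsymbol\alpha(\boldsymbol y,\boldsymbol z)$, whose $v$-th entry is $y_v$ if $z_v=1$ and $\mathcal Y$ if $z_v=0$. We write $[\![\cdot]\!]$ for an indicator and put $c(\boldsymbol y,\boldsymbol a)=\prod_v[\![y_v\in a_v]\!]$. The assumption of Antoniuk et al. (2015) is the following.

**Definition 2** *A distribution $p(\boldsymbol x,\boldsymbol y,\boldsymbol a)$ has property A if there are distributions $p(\boldsymbol x)$, $p(\boldsymbol y\mid\boldsymbol x)$ and $p(\boldsymbol z\mid\boldsymbol x)$ for which two conditions hold.*

1. *We have $p(\boldsymbol x,\boldsymbol y,\boldsymbol a)=p(\boldsymbol x)\,p(\boldsymbol a\mid\boldsymbol x)\,p(\boldsymbol y\mid\boldsymbol x,\boldsymbol a)$, where, with $0/0=0$,*

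$$
p(\boldsymbol a\mid\boldsymbol x)=\sum_{\boldsymbol y,\boldsymbol z}p(\boldsymbol y\mid\boldsymbol x)\,p(\boldsymbol z\mid\boldsymbol x)\,[\![\boldsymbol a=\boldsymbol\alpha(\boldsymbol y,\boldsymbol z)]\!], \tag{3}
$$

$$
p(\boldsymbol y\mid\boldsymbol x,\boldsymbol a)=\frac{p(\boldsymbol y\mid\boldsymbol x)\,c(\boldsymbol y,\boldsymbol a)}{\sum_{\boldsymbol y'}p(\boldsymbol y'\mid\boldsymbol x)\,c(\boldsymbol y',\boldsymbol a)}. \tag{4}
$$

2. *For some constant $\rho>0$ and all $\boldsymbol x$, $\boldsymbol y$, $v$, we have $p(\boldsymbol y\mid\boldsymbol x)\ge\rho$ and $p(z_v=1\mid\boldsymbol x)\ge\rho$.*

Condition 1 encodes a sampling scheme in which

$$
\boldsymbol y\text{ and }\boldsymbol z\text{ are independent given }\boldsymbol x,\quad\text{and}\quad \boldsymbol a=\boldsymbol\alpha(\boldsymbol y,\boldsymbol z). \tag{5}
$$

To check this, let $\boldsymbol z^{\boldsymbol a}$ be the mask with entries $[\![|a_v|=1]\!]$. Then $\boldsymbol a=\boldsymbol\alpha(\boldsymbol y,\boldsymbol z)$ holds exactly when $\boldsymbol z=\boldsymbol z^{\boldsymbol a}$ and $c(\boldsymbol y,\boldsymbol a)=1$. Hence (3) equals $p(\boldsymbol z^{\boldsymbol a}\mid\boldsymbol x)$ times the denominator of (4). The product of (3) and (4) is therefore $p(\boldsymbol y\mid\boldsymbol x)\,p(\boldsymbol z^{\boldsymbol a}\mid\boldsymbol x)\,c(\boldsymbol y,\boldsymbol a)$, both quantities being zero when that denominator vanishes. This is the conditional probability of $(\boldsymbol y,\boldsymbol a)$ under (5).

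## 4. Consistency of the partial loss

We now state the theorem and prove it directly from the definitions.

**Theorem 3 (Antoniuk et al., 2015)** *Suppose that $p(\boldsymbol x,\boldsymbol y,\boldsymbol a)$ has property A, that $\ell$ is an additive loss (1), and that $\ell^p$ is its partial loss (2). Then every sequence of random decision functions $\boldsymbol h_m\colon\mathcal X\to\mathcal T^{\mathcal V}$, in particular every sequence learned from i.i.d. samples of $p''$, satisfies*

$$
R^{\ell^p}(\boldsymbol h_m;p'')\xrightarrow{P}R^{\ell^p}_*(p'')
\quad\Longleftrightarrow\quad
R^{\ell}(\boldsymbol h_m;p')\xrightarrow{P}R^{\ell}_*(p').
$$

The theorem follows from a deterministic inequality.

**Lemma 4** *Under the assumptions of Theorem 3, every decision function $\boldsymbol h$ satisfies*

$$
\rho\,\mathcal E(\boldsymbol h)\le\mathcal E^p(\boldsymbol h)\le\mathcal E(\boldsymbol h). \tag{6}
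$$

PROOF: Put $q_v(\boldsymbol x)=p(z_v=1\mid\boldsymbol x)$ and $g_v(\boldsymbol x,t)=\sum_{\boldsymbol y}p(\boldsymbol y\mid\boldsymbol x)\,\ell_v(y_v,t)$. By (5), we have $\ell^p(\boldsymbol a,\boldsymbol t)=\sum_v z_v\,\ell_v(y_v,t_v)$, with $z_v$ and $y_v$ independent given $\boldsymbol x$. Conditioning on $\boldsymbol x$ gives

$$
R^\ell(\boldsymbol h;p')=\mathbb E\sum_v g_v(\boldsymbol x,h_v(\boldsymbol x)),\qquad
R^{\ell^p}(\boldsymbol h;p'')=\mathbb E\sum_v q_v(\boldsymbol x)\,g_v(\boldsymbol x,h_v(\boldsymbol x)). \tag{7}
$$

Let $h^*_v(\boldsymbol x)$ minimize $g_v(\boldsymbol x,\cdot)$, with ties broken by a fixed order on the finite set $\mathcal T$ so that $\boldsymbol h^*$ is measurable. Since $q_v\ge0$, the function $\boldsymbol h^*$ minimizes every summand in (7) at every $\boldsymbol x$, and so it attains both Bayes risks. Subtracting its risks from (7) gives

$$
\mathcal E(\boldsymbol h)=\mathbb E\sum_v r_v(\boldsymbol x),\qquad
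\mathcal E^p(\boldsymbol h)=\mathbb E\sum_v q_v(\boldsymbol x)\,r_v(\boldsymbol x), \tag{8}
$$

where $r_v(\boldsymbol x)=g_v(\boldsymbol x,h_v(\boldsymbol x))-g_v(\boldsymbol x,h_v^*(\boldsymbol x))\ge0$. Now (6) follows from $\rho\le q_v\le1$. ■

PROOF OF THEOREM 3: Both excess risks are nonnegative, and (6) holds for every realization of $\boldsymbol h_m$. Thus, for every $\epsilon>0$,

$$
\mathbb P\{\mathcal E^p(\boldsymbol h_m)>\epsilon\}\le
\mathbb P\{\mathcal E(\boldsymbol h_m)>\epsilon\}\le
\mathbb P\{\mathcal E^p(\boldsymbol h_m)>\rho\epsilon\}.
$$

As $m\to\infty$, the right inequality gives ($\Rightarrow$) and the left one gives ($\Leftarrow$). ■

By (8), the lower bound in (6) is an equality when all $q_v\equiv\rho$, and the upper bound is an equality when all $q_v\equiv1$. The concave comparison functions of the original proof can thus be taken to be $\xi(s)=s/\rho$ and $\zeta(s)=s$ for $s\ge0$. Any convergence rate for the partial excess risk, including one obtained through a surrogate loss, carries over to the complete excess risk at the cost of a factor $1/\rho$. The assumption $p(\boldsymbol y\mid\boldsymbol x)\ge\rho$, which forces $\rho\le|\mathcal Y|^{-|\mathcal V|}$, was never used.

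## 5. Consistency without a uniform bound

The identities (8) use only condition 1 of Definition 2, and they also show how much of condition 2 is needed. With $q_v$ and $g_v$ as above, let

$$
d_v(\boldsymbol x)=\max_{t\in\mathcal T} g_v(\boldsymbol x,t)-\min_{t\in\mathcal T} g_v(\boldsymbol x,t).
$$

This bounded function is positive exactly where the decision at part $v$ matters.

**Theorem 5** *Assume only condition 1 of Definition 2. The equivalence in Theorem 3 holds for all sequences $\boldsymbol h_m$ if and only if, for every $v$, the set $\{\boldsymbol x\colon q_v(\boldsymbol x)=0,\ d_v(\boldsymbol x)>0\}$ has probability zero.*

PROOF: The stated condition says that $b_0=\mathbb E\sum_v d_v(\boldsymbol x)[\![q_v(\boldsymbol x)=0]\!]$ is zero.

Suppose that $b_0=0$. We use the usual truncation of small weights. For $\tau>0$, the bounds $0\le r_v\le d_v$ give $r_v\le q_vr_v/\tau+d_v[\![q_v<\tau]\!]$. Hence, by (8),

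$$
\mathcal E^p(\boldsymbol h)\le\mathcal E(\boldsymbol h)\le\frac{\mathcal E^p(\boldsymbol h)}{\tau}+b(\tau),
\qquad b(\tau)=\mathbb E\sum_v d_v(\boldsymbol x)[\![q_v(\boldsymbol x)<\tau]\!].
$$

The left inequality gives the implication ($\Leftarrow$) of Theorem 3. The term $b(\tau)$ does not depend on $\boldsymbol h$, and by dominated convergence it tends to $b_0=0$ as $\tau\downarrow0$. Given $\epsilon>0$, choose $\tau$ with $b(\tau)\le\epsilon/2$. Then $\mathbb P\{\mathcal E(\boldsymbol h_m)>\epsilon\}\le\mathbb P\{\mathcal E^p(\boldsymbol h_m)>\tau\epsilon/2\}$, which gives ($\Rightarrow$).

Suppose instead that $b_0>0$. Let $h_v(\boldsymbol x)$ be the first maximizer of $g_v(\boldsymbol x,\cdot)$ where $q_v(\boldsymbol x)=0$, and let it equal $h^*_v(\boldsymbol x)$ elsewhere. By (8), $\mathcal E^p(\boldsymbol h)=0$ and $\mathcal E(\boldsymbol h)=b_0>0$. The constant sequence $\boldsymbol h_m=\boldsymbol h$ violates the equivalence. ■

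In particular, Theorem 3 remains true if $\rho>0$ in Definition 2 is allowed to depend on $\boldsymbol x$.

## 6. Conclusions

We have proved the consistency theorem of Antoniuk et al. (2015) by observing that missing labels multiply each nonnegative local regret by the probability that its label is revealed. This gives a sharp linear comparison of the two excess risks, from which both implications follow. The same identity shows that, within this model, the equivalence holds precisely when each part has a positive probability of being annotated at almost every input where its decision matters.
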